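# A Drift Proof for Concurrent PAC RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Brunskill (2015) showed that pooling experience across $K$ copies of an MDP gives a linear improvement in the sample complexity bound of MBIE. We give a short, self-contained proof of their theorem, for the same algorithm and with explicit constants. The proof follows the amount by which a task overestimates its own future reward, and shows that this bounded quantity drifts upward whenever the task makes a mistake without exploring. It needs no auxiliary MDPs, simulation lemma, truncated horizon or generic PAC-MDP theorem. The same drift argument handles their exploration and clustering algorithms for tasks that are not identical.

&nbsp;

An agent that faces many copies of one reinforcement learning (RL) problem should pay for exploration roughly once. Guo and Brunskill (2015) made this precise for a concurrent version of MBIE (Strehl and Littman 2008). With $S$ states, $A$ actions, discount factor $\gamma$ and $K$ tasks, the total number of actions that are not $\epsilon$-optimal is, with probability at least $1-\delta$,

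$$\tilde O\left(\frac{1}{\epsilon(1-\gamma)^2}\left[\frac{S^2A}{\epsilon^2(1-\gamma)^4}+SA(K-1)\right]\right), \tag{1}$$

where $\tilde O$ hides logarithmic factors.

Their proof follows the route of Kearns and Singh (2002) and Kakade (2003). It introduces a true and an empirical known-state MDP, and imports optimism and accuracy from the analysis of MBIE, which rests on a simulation lemma. It then truncates the horizon and splits into cases according to the probability of reaching an unknown state–action pair. A coin-flipping lemma (Li 2009) bounds the number of trials, and the generic theorem of Strehl, Li and Littman (2006) assembles the pieces. We know of no other proof for this algorithm. Later concurrent guarantees, such as the sharper bounds of Pazis and Parr (2016) and the episodic bounds of Bai et al. (2019), concern other algorithms.

The closest technique to ours is to work with Bellman errors instead of comparing models. This is classical in planning (Williams and Baird 1993), and Pazis and Parr (2013; 2016) used it for exploration. For single-task Q-learning, Dong et al. (2019) expand the loss in value into future action gaps, and Zhang, Zhou and Ji (2020) expand it into clipped Bellman errors. Both of these analyses unroll a recursion over a truncated horizon, and must then relate the resulting look-ahead sums to the realized trajectory.

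Our observation is that the recursion need not be unrolled. After clipping, a task's overestimate satisfies $x_t\le\gamma\,\mathbb E_t x_{t+1}$ on every step that does not explore. So a bounded quantity grows in expectation, and only exploration can offset the growth. This limits the number of mistakes directly, and concurrency enters by summing the inequality over tasks.

We have not seen this argument in the PAC RL literature. The remaining ingredients are known, and we reprove them. The confidence sets and optimism are from Strehl and Littman (2008), and the $L_1$ deviation bound is from Weissman et al. (2003). The count of exploratory steps is Guo and Brunskill's. The tail bound is a standard exponential supermartingale argument of the kind used in drift analysis (Hajek 1982).

## Background

An MDP has $S$ states, $A$ actions and a discount factor $\gamma\in[0,1)$. Taking action $a$ in state $s$ produces a reward in $[0,1]$ with mean $R(s,a)$ and a next state with distribution $P_{sa}$. Put $H=1/(1-\gamma)$, and write $pf=\sum_s p(s)f(s)$. All values lie in $[0,H]$, so we assume $0<\epsilon\le H$, as well as $0<\delta<1$.

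Beyond elementary probability we use two textbook facts.

- The Bellman operator, which maps $V$ to $s\mapsto\max_a[R(s,a)+\gamma P_{sa}V]$, is a monotone contraction whose fixed point is the optimal value $V^*$.
- The mean of $n$ independent $[0,1]$-valued variables exceeds its expectation by more than $z>0$ with probability at most $e^{-2nz^2}$ (Hoeffding 1963).

MBIE plans with confidence sets. Fix $\alpha\in(0,1)$. Given $n\ge1$ samples of $(s,a)$, with mean reward $\hat R$ and empirical next-state distribution $\hat P$, let $C(s,a)$ contain all $(r,p)$ such that $r\in[0,1]$, $p$ is a distribution, and

$$|r-\hat R|\le\sqrt{\frac{\ln(2/\alpha)}{2n}},\qquad \|p-\hat P\|_1\le\beta_n:=\sqrt{\frac{2\ln(2^S/\alpha)}{n}}.$$

For $n=0$ the two inequalities are dropped. A *plan* consists of such sets together with the solution of

$$Q(s,a)=\max_{(r,p)\in C(s,a)}(r+\gamma\,pV),\qquad V(s)=\max_aQ(s,a). \tag{2}$$

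The update in (2) is a contraction that preserves the range $[0,H]$, so the solution is unique and lies in that range. A set is *valid* if it contains $(R(s,a),P_{sa})$. A plan is valid if all its sets are.

## Concurrent RL in Identical Environments

There are $K$ copies of one MDP. In round $t=0,1,\dots$, task $k$ is in state $s_{tk}$, takes action $a_{tk}$ and receives reward $r_{tk}$. Given the states and actions, outcomes are drawn independently of each other and of the past. Let $\mathbb E_t$ denote expectation given the history up to and including the choice of actions in round $t$.

Concurrent MBIE (CMBIE) pools the first $m$ samples of each state–action pair, ordered by round and then by task. Each task holds its own plan, initially computed from the empty pool, and acts greedily with respect to its $Q$. A task *escapes* when it tries a pair for which its own plan used fewer than $m$ samples. At the end of each round, the tasks that escaped replan from the updated pool, and the others keep their plans. This is the per-task replanning rule in Guo and Brunskill's appendix.

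The value of the algorithm in task $k$ is $v_{tk}=\mathbb E_t\sum_{j\ge0}\gamma^jr_{t+j,k}$. By the tower property,

$$v_{tk}=R(s_{tk},a_{tk})+\gamma\,\mathbb E_tv_{t+1,k}. \tag{3}$$

A *mistake* is an index $(t,k)$ with $v_{tk}<V^*(s_{tk})-\epsilon$. The sample complexity is the total number of mistakes.

We use two lemmas, each proved in a few lines in the appendix.

**Lemma 1.** *Confidence Sets.* *A set built from $n\ge1$ independent samples is invalid with probability at most $2\alpha$. If it is valid, then each member $(r,p)$ satisfies $|r-R(s,a)|\le\beta_n$ and $\|p-P_{sa}\|_1\le2\beta_n$, and hence $|pf-P_{sa}f|\le h\beta_n$ for every $f$ with values in $[0,h]$.*

**Lemma 2.** *Bounded Drift.* *Let $X_t\in[0,1]$, $G_t\ge0$ and $L_t\ge0$ be determined by the history at time $t$. Suppose that $\sum_tL_t\le c$ for a constant $c$, and that for all $t$*

$$\mathbb E_tX_{t+1}\ge X_t+G_t-L_t.$$

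*Then $\sum_tG_t\le2c+2\ln(2/\delta)$ with probability at least $1-\delta$.*

**Theorem 1.** *Let $\alpha=\delta/(4SAm)$, and let $m$ satisfy $\beta_m\le\epsilon/(2H^2)$. With probability at least $1-\delta$, the number of mistakes CMBIE makes over all $K$ tasks is at most*

$$\frac{4H^2}{\epsilon}\left[SA(m+K-1)+K\ln\frac4\delta\right]. \tag{4}$$

*The smallest such $m$ is $\tilde O(SH^4/\epsilon^2)$, and any admissible $m$ of this order gives (1).*

*Proof.* **Escapes.** Fix a pair. The rounds that end with fewer than $m$ pooled samples of it contain at most $m-1$ visits to it. A task that escapes at this pair in any other round replans with $m$ samples of it, and never escapes there again. So in total there are at most $U=SA(m+K-1)$ escapes.

**Drift.** Fix a task and drop the index $k$. Let $V_t$ be the value function of its plan in round $t$, and define

$$g_t=V_t(s_t)-v_t-\frac\epsilon2,\qquad x_t=\begin{cases}\max(g_t,0)&\text{if the plan is valid,}\\0&\text{otherwise.}\end{cases}$$

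Then $0\le x_t\le H-\epsilon/2$. Let $e_t$ indicate an escape, and let $b_t$ indicate a mistake made under a valid plan. Since the true MDP is fixed, all these quantities are determined by the history.

By (2), a valid plan has $V_t(s)\ge\max_a[R(s,a)+\gamma P_{sa}V_t]$ for all $s$. Iterating the Bellman operator gives $V_t\ge V^*$, and therefore $x_t\ge\epsilon b_t/2$. We claim that

$$\mathbb E_tx_{t+1}\ge x_t+\frac{\epsilon}{2H}\,b_t-He_t. \tag{5}$$

If the task escapes or its plan is invalid, the right side is at most $0$ and (5) holds. Otherwise the task keeps a valid plan that has $m$ samples of $(s_t,a_t)$. The action is greedy, so (2) and Lemma 1 give

$$V_t(s_t)\le R(s_t,a_t)+\gamma\,\mathbb E_tV_{t+1}(s_{t+1})+(1+\gamma H)\beta_m.$$

The last term equals $H\beta_m\le(1-\gamma)\epsilon/2$. Subtracting (3), and then $\epsilon/2$, gives $g_t\le\gamma\,\mathbb E_tg_{t+1}$. The plan is still valid in round $t+1$, so

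$$x_t\le\gamma\,\mathbb E_tx_{t+1}. \tag{6}$$

Thus $\mathbb E_tx_{t+1}-x_t\ge(1-\gamma)\mathbb E_tx_{t+1}\ge(1-\gamma)x_t\ge\epsilon b_t/(2H)$, which is (5).

Now sum (5) over the tasks, divide by $KH$, and apply Lemma 2 with

$$X_t=\frac{\sum_kx_{tk}}{KH},\qquad G_t=\frac{\epsilon\sum_kb_{tk}}{2KH^2},\qquad L_t=\frac{\sum_ke_{tk}}{K},\qquad c=\frac UK.$$

With probability at least $1-\delta/2$, the number of mistakes made under valid plans is at most (4).

**Validity.** We may generate the process by giving each pair a list of independent outcomes and letting each visit read the next unread entry. Every confidence set is then built from a prefix of a list, of length at most $m$. By Lemma 1 and a union bound, all plans are valid except with probability $2\alpha SAm=\delta/2$. This proves (4).

Finally, put $\lambda=8H^4/\epsilon^2$. The condition on $m$ reads $m\ge\lambda\ln(2^{S+2}SAm/\delta)$. Since $\ln m\le m/(2\lambda)+\ln(2\lambda)$, it holds once $m\ge2\lambda\ln(2^{S+3}\lambda SA/\delta)$, which is $\tilde O(SH^4/\epsilon^2)$. As $K\le U$, (4) gives (1). $\square$

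Running the tasks separately gives a bound of $\tilde O(H^2SAmK/\epsilon)$. Sharing replaces $mK$ by $m+K-1$, so we recover the linear speedup for $K\le m$. The logarithms differ slightly from those inside Guo and Brunskill's proof. Their truncation costs an overall factor $\ln(4H/\epsilon)$, which (4) avoids, while our additive confidence term carries a factor $K$. Neither difference affects (1).

The proof also covers the usual variations in the definitions.

- *Other notions of mistake.* Since $v_{tk}\le Q^*(s_{tk},a_{tk})$, (4) bounds the number of actions with $Q^*(s,a)<V^*(s)-\epsilon$. One may also define $v_{tk}$ as the value of the task's current stationary policy, because (3) is used only when the plan is kept.
- *Reward intervals not restricted to $[0,1]$.* Plans then take values in $[0,\kappa H]$, where $\kappa=1+\sqrt{\ln(2/\alpha)/2}$. Require $\beta_m\le\epsilon/(2\kappa H^2)$ and use $\kappa H$ as the range. This multiplies (4) by $\kappa$, and (1) is unchanged.
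- *Empirical models at pairs with $m$ samples.* Inequality (6) is unchanged, and optimism weakens to $V_t\ge V^*-H^2\beta_m\ge V^*-\epsilon/2$. So (4) bounds the mistakes at tolerance $3\epsilon/2$, and rescaling $\epsilon$ gives (1).

## Concurrent RL in Different Environments

Theorem 1 does not depend on this section. Here we show that Lemma 2 also gives Guo and Brunskill's results for $K=NK_N$ tasks, consisting of $K_N$ unlabelled copies of each of $N$ MDPs. Their assumptions are as follows.

1. Any two distinct MDPs have a pair with $|R(s,a)-R'(s,a)|+\|P_{sa}-P'_{sa}\|_1\ge\Gamma$.
2. In each MDP, any state can be reached from any other in at most $D$ expected steps by some stationary policy. We take $D\ge1$.

Their algorithm ClusterCMBIE begins by running PAC-EXPLORE in each task until every pair has been tried $m_e$ times there. Call a state *open* if one of its actions has been tried fewer than $m_e$ times, and *closed* otherwise. In an open state PAC-EXPLORE takes a least-tried action. In a closed state, unless an episode is under way, it starts one by computing $u_0=0$ and, for $1\le j\le T$,

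$$u_j(s)=\begin{cases}j&s\text{ open},\\ \max_a\max_{(r,p)\in C(s,a)}p\,u_{j-1}&s\text{ closed}.\end{cases}$$

The sets use the first $m_e$ samples of each pair, and $0\le u_j\le j$. With $j$ steps left, the algorithm takes an action attaining $u_j(s)$. The episode ends after $T$ steps or on reaching an open state.

**Theorem 2.** *Let $T=\lceil2D\rceil$ and $\alpha=\delta/(4SA)$, and let $m_e\ge32T^2\ln(2^S/\alpha)$, a threshold of order $\tilde O(SD^2)$. With probability at least $1-\delta$, PAC-EXPLORE finishes within $9T(SAm_e+\ln(4/\delta))$ steps and all its confidence sets are valid.*

*Proof.* Let $\sigma$ be the first time at which exploration is finished or some pair with $m_e$ samples has an invalid set.

Consider an episode starting at $s$ before time $\sigma$, and let $\tau$ be the time needed to reach an open state. Validity and induction on $j$ give $u_j(s)\ge\mathbb E\max(j-\tau,0)$ for every stationary policy and every starting state. Some policy has $\mathbb E\tau\le D$, so $u_T(s)\ge T-D\ge T/2$.

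Define

$$(X_t,G_t,L_t)=\begin{cases}(1,\,0,\,0)&t\ge\sigma,\\(1,\,0,\,1)&t<\sigma,\ s_t\text{ open},\\ \left(\dfrac{u_j(s_t)+(T-j)/2}{T},\ \dfrac1{4T},\ 0\right)&t<\sigma,\ s_t\text{ closed},\ j\text{ steps left}.\end{cases}$$

Then $X_t\in[0,1]$ and $\sum_tL_t\le SAm_e$. The drift condition is immediate in the first two cases. In the third,

$$X_{t+1}\ge\frac{u_{j-1}(s_{t+1})+(T-j+1)/2}{T}.$$

Indeed, this is clear if $X_{t+1}=1$, and it is an equality if the episode continues. Otherwise $j=1$, the right side is $1/2$, and a new episode starts with $X_{t+1}\ge1/2$.

Since $T\beta_{m_e}\le1/4$, Lemma 1 gives $\mathbb E_tu_{j-1}(s_{t+1})\ge u_j(s_t)-1/4$. Hence $\mathbb E_tX_{t+1}\ge X_t+1/(4T)$, as required.

By Lemma 2, with probability at least $1-\delta/2$ there are at most $8T(SAm_e+\ln(4/\delta))$ steps in closed states before $\sigma$. There are at most $SAm_e$ steps in open states. Except with probability $2\alpha SA=\delta/2$, all sets are valid, and then $\sigma$ is the finishing time. $\square$

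Tasks that finish early may act arbitrarily until the rest finish. ClusterCMBIE then groups tasks whose confidence sets intersect at every pair. It runs CMBIE in each group, starting from the samples that the group has already collected.

**Theorem 3.** *Choose the parameters of the two phases as in Theorems 2 and 1, with $\delta/(2K)$ in place of $\delta$. Suppose also that $6\beta_{m_e}<\Gamma$ in the first phase, and put $\ell=\ln(8K/\delta)$. With probability at least $1-\delta$, the number of mistakes ClusterCMBIE makes is at most*

$$9KT(SAm_e+\ell)+\frac{4NH^2}{\epsilon}\Big[SA\big(\max(m-K_Nm_e,0)+K_N-1\big)+K_N\ell\Big]. \tag{7}$$

*Proof.* With probability at least $1-\delta/2$, the conclusion of Theorem 2 holds in every task. The first term of (7) then bounds all actions of the first phase. Valid sets of identical MDPs intersect. Conversely, if two valid sets intersect, Lemma 1 puts both true parameter vectors within $3\beta_{m_e}$ of a common point, so they are less than $\Gamma$ apart. The clustering is therefore correct.

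Condition on such a first phase. Each cluster starts with at least $\min(m,K_Nm_e)$ samples of every pair, so the escape count in Theorem 1 becomes

$$U=SA\big(\max(m-K_Nm_e,0)+K_N-1\big).$$

The drift step is unchanged. It bounds the cluster's mistakes under valid plans by $4H^2(U+K_N\ell)/\epsilon$, except with probability $\delta/(4K)$.

The validity step applies, without conditioning, to the pooled samples of each true class, and fails with probability at most $\delta/(4K)$. A union bound over the $N\le K$ classes completes the proof. $\square$

When $K_Nm_e<m$, (7) is an explicit form of display (3) of Guo and Brunskill, which they rearrange to state their Theorem 3. When $K_Nm_e\ge m$ there are no escapes, so iterating (6) gives $x_t=0$ and the second term can be dropped.

Our conditions are met with $m_e=\tilde O(S\max(D^2,\Gamma^{-2}))$. Their proof has $\Gamma^{-2}$ in place of $S\Gamma^{-2}$, and works out the case of a gap in the rewards. In that case the reward intervals give the same saving here. We do not claim it for a general $L_1$ gap in the transitions.

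## Conclusion and Future Work

The sample complexity bound for CMBIE follows from a count of escapes, the one-step inequality (6), and a tail bound for bounded processes with drift. The argument uses the fact that a task keeps its plan until it escapes. It would be interesting to find a similar potential for the variant in which every task replans after every round.

## Appendix

### Confidence Sets

*Proof of Lemma 1.* By Hoeffding's inequality, the reward interval misses $R(s,a)$ with probability at most $\alpha$. We have $\|\hat P-P_{sa}\|_1=2\max_B(\hat P(B)-P_{sa}(B))$, where $B$ ranges over the $2^S$ sets of states. So the transition constraint fails with probability at most $2^Se^{-n\beta_n^2/2}=\alpha$.

The reward radius is at most $\beta_n/2$, so the two distance bounds follow from the triangle inequality. Finally,

$$|pf-P_{sa}f|=|(p-P_{sa})(f-h/2)|\le2\beta_n\cdot h/2.\qquad\square$$

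### Bounded Drift

*Proof of Lemma 2.* Let $Y_t=2-X_t$. Since $1\le Y_t\le2$,

$$\mathbb E_tY_{t+1}\le Y_t+L_t-G_t\le Y_t(1+L_t-G_t/2)\le Y_t\,e^{L_t-G_t/2}.$$

So $Y_n\exp\sum_{t<n}(G_t/2-L_t)$ is a supermartingale, and its expectation is at most $2$. Using $Y_n\ge1$ and $\sum_tL_t\le c$, and letting $n\to\infty$ by monotone convergence, we get $\mathbb E\exp(\sum_tG_t/2)\le2e^c$. Markov's inequality gives the claim. $\square$

## References

Bai, Y.; Xie, T.; Jiang, N.; and Wang, Y.-X. 2019. Provably efficient Q-learning with low switching cost. arXiv:1905.12849.

Dong, K.; Wang, Y.; Chen, X.; and Wang, L. 2019. Q-learning with UCB exploration is sample efficient for infinite-horizon MDP. arXiv:1901.09311.

Guo, Z., and Brunskill, E. 2015. Concurrent PAC RL. In *Proceedings of the AAAI Conference on Artificial Intelligence*.

Hajek, B. 1982. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14(3):502–525.

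Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Kakade, S. M. 2003. *On the Sample Complexity of Reinforcement Learning*. Ph.D. Dissertation, University College London.

Kearns, M. J., and Singh, S. P. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49(2–3):209–232.

Li, L. 2009. *A Unifying Framework for Computational Reinforcement Learning Theory*. Ph.D. Dissertation, Rutgers University.

Pazis, J., and Parr, R. 2013. PAC optimal exploration in continuous space Markov decision processes. In *Proceedings of the AAAI Conference on Artificial Intelligence*.

Pazis, J., and Parr, R. 2016. Efficient PAC-optimal exploration in concurrent, continuous state MDPs with delayed updates. In *Proceedings of the AAAI Conference on Artificial Intelligence*.

Strehl, A. L.; Li, L.; and Littman, M. L. 2006. Incremental model-based learners with formal learning-time guarantees. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 485–493.

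Strehl, A. L., and Littman, M. L. 2008. An analysis of model-based Interval Estimation for Markov Decision Processes. *Journal of Computer and System Sciences* 74(8):1309–1331.

Weissman, T.; Ordentlich, E.; Seroussi, G.; Verdú, S.; and Weinberger, M. J. 2003. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Laboratories.

Williams, R. J., and Baird, L. C. 1993. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University.

Zhang, Z.; Zhou, Y.; and Ji, X. 2020. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. arXiv:2006.03864.
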